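# Exact Core Solutions at Every Noise Level: Multi-Defender Security Games with Logit Attackers and Additive Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-defender Stackelberg security game, protecting a target moves the attack, which helps some defenders and harms others. Against a noisy attacker, stable agreements have been obtained only approximately, and only for noise that is small relative to the game. We remove both restrictions when the coverage of a deviating coalition and that of the remaining defenders add up. Under this rule, the exact α-core is non-empty in every game against every logit attacker. For an arbitrary attacker obeying the independence axiom, the same holds once the $n$ defenders keep a common reserve of $2n^2+2n+1$ resources, whatever the numbers of targets and resources. A reserve of $n/12$ can be necessary. Additivity cannot be dropped: if the two sides randomize independently, a single saturated game with three defenders has an empty approximate α-core for every logit parameter $\lambda\ge4$. The existence proofs rest on a new balancedness lemma and do not give efficient algorithms.

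## 1 Introduction

Security is often provided by several agencies that face one attacker but value the targets differently. Multi-defender Stackelberg Security Games (MSSGs) model this situation [Gan et al., 2018]. Uncoordinated patrols waste resources, so a central question is whether the defenders can agree on a joint plan that no group would abandon [Mutzari et al., 2021].

Mutzari, Aumann and Kraus [2022] argued that the answer should not depend on an attacker who optimizes with infinite precision. They described the attacker by a smooth behaviour function and constructed an approximate α-core solution for non-saturated games. Their construction needs the attacker to detect utility gaps of a size $\delta$ that depends on the game. With $m$ targets and unit attacker payoffs, it needs $\delta<1/m$. This leaves open whether cooperation survives substantial noise, which is the regime that quantal response models were introduced to describe.

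**Why Noise Is Difficult.** A nearly rational attacker can be steered to a single target, and the construction above relies on this. A noisy attacker cannot. Each unit of coverage then acts as a public good for some defenders and a public bad for others.

Scarf's [1971] α-core theorem allows such externalities, but requires quasi-concave utilities. These fail here. Take three targets that are identical to a sharp logit attacker, and a defender who only wants the third to be spared. The coverage vectors $(0,1,\frac12)$ and $(1,0,\frac12)$ spare it almost surely. Their average spares it with probability $2/3$.

**Our Contribution.** We show that stability does not require a nearly rational attacker. Our first two results use *additive* coverage, in which defenders who respond to a deviation can avoid duplicating the deviators' patrols.

1. The exact α-core is non-empty against every logit attacker, and against a wider class that we call doubly convex (Theorem 2). There is no condition on noise, saturation or genericity. This follows from a general theorem on pooling budgets with diminishing returns and non-monotone preferences (Theorem 1).
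2. For every behaviour function of Mutzari et al. [2022], the exact α-core is non-empty with a reserve of $2n^2+2n+1$ resources (Theorem 3). The defenders may even hold different models of the attacker. A reserve of $n/12$ can be necessary (Proposition 1).
3. Mutzari et al. [2022] define the core with *independent* coverage. Under that rule both statements are false. Three defenders facing a logit attacker may need a reserve proportional to all their resources (Theorem 4).

**Selected Related Work.** Mutzari et al. [2021] compute core solutions against a perfectly rational attacker. Additive coverage corresponds to correlated defenders [Gan et al., 2018], and is used without a cap by Song et al. [2023], who study non-cooperative equilibria. The change of variables in Theorem 2 is due, for one defender and a logit attacker, to Yang et al. [2012].

Extensions of Scarf's α-core theorem, such as Kajii's [1992], keep convexity of preferences in the strategies. Foley's [1970] core theorem for public goods assumes monotone preferences. With negative valuations and no revenge, the core can be empty [Martínez Mori and Toriello, 2025]. Covering targets against a rational attacker resembles vetoing them, so the small-noise case is related to Moulin's [1981] proportional veto core. Our reserve is a resource analogue of the cost of stability [Bachrach et al., 2009].

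Our proofs use Scarf's [1967] theorem on balanced games. They also use two standard devices: the sorting argument behind Edmonds' [1970] greedy algorithm, and Shapley–Folkman rounding.

## 2 The Model

**The Game.** There are defenders $N=\{1,\dots,n\}$ and a set $T$ of $m$ targets. Defender $i$ owns $k_i$ resources. Write $k_D=\sum_{i\in D}k_i$ and $K=k_N$. For a non-negative vector $x$, let $|x|$ be the sum of its entries. The coverage vectors available with $k$ resources form the set
$$\mathcal C_k=\{x\in[0,1]^T:|x|\le k\}.$$
An attack on a target $t$ with coverage $c_t$ gives the attacker and defender $i$ the utilities
$$U^a(c_t,t)=(1-c_t)r^a(t)+c_tp^a(t),\qquad U_i^d(c_t,t)=c_tr_i^d(t)+(1-c_t)p_i^d(t),$$
where $r^a(t)>p^a(t)\ge0$ and $r_i^d(t)>p_i^d(t)$.

**The Attacker.** Following Mutzari et al. [2022], an *attacker's behaviour function* (ABF) is a continuously differentiable map $\omega$ on utility vectors $u\in\mathbb R_+^T$ that satisfies three axioms:

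1. $\omega(u)$ is a probability distribution on $T$.
2. $\omega_t$ increases with $u_t$.
3. (*Independence.*) For $t\in S\subseteq T$, the ratio $\omega_t(u)/\sum_{t'\in S}\omega_{t'}(u)$ is defined and depends only on the utilities of targets in $S$.

With $u(c)=(U^a(c_t,t))_t$, defender $i$ receives
$$U_i(c)=\sum_t\omega_t(u(c))\,U_i^d(c_t,t).$$
We never assume that $\omega$ is concentrated near the best responses.

An ABF has *Luce form* if $\omega_t(u)=f_t(u_t)/\sum_{t'}f_{t'}(u_{t'})$ for positive continuous functions $f_t$. We then call $w_t(c_t)=f_t(U^a(c_t,t))$ the *weight* of $t$. For $m\ge3$, every ABF has this form (Appendix B.1).

**Definition 1 (Doubly Convex ABF).** An ABF is *doubly convex* if it has a Luce form in which each $f_t$ is strictly increasing and both $f_t$ and $1/f_t$ are convex.

The logit attacker, $f_t(u)=e^{\lambda u}$, is doubly convex for every $\lambda>0$. So are the target-dependent logit $e^{\lambda_tu+b_t}$ with $\lambda_t>0$, and the power rule $(1+u)^\lambda$ with $\lambda\ge1$.

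## 3 Solution Concepts

**Coverage Rules.** When two groups play $x$ and $y$, the resulting coverage $x\oplus y$ is
$$\min\{1,x_t+y_t\}\quad\text{(additive rule)},\qquad\text{or}\qquad 1-(1-x_t)(1-y_t)\quad\text{(independent rule)}.$$
Under either rule, the grand coalition can reproduce the coverage of any coalition structure. We therefore identify an agreement with its coverage vector.

**Deviations.** We allow a *reserve* of $s\ge0$ resources, which belongs to the alliance and stays with those who do not deviate. The usual α-core is the case $s=0$.

An *agreement* is a vector $c\in\mathcal C_{K+s}$. A non-empty coalition $D\ne N$ deviates by choosing $x\in\mathcal C_{k_D}$. The others then choose a *revenge* $y\in\mathcal C_{K+s-k_D}$. The grand coalition may deviate to any $x\in\mathcal C_{K+s}$, and then $y=0$.

**Definition 2 (α-Core).** A deviation from $c$ is *$\zeta$-successful* if $U_i(x\oplus y)>U_i(c)+\zeta$ for every deviator $i$ and every revenge $y$. The *$\zeta$-approximate α-core* consists of the agreements with no such deviation. For $\zeta=0$ it is the *exact α-core*.

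Exact solutions are robust. If every $U_i$ is perturbed by at most $\eta$ uniformly, they remain in the $2\eta$-approximate α-core.

**Balanced Claims.** A family $\mathcal B$ of coalitions is *balanced* if it carries weights $\delta_D\ge0$ with $\sum_{D\ni i}\delta_D=1$ for all $i$. We use the following result.

**Scarf's Theorem [1967].** *For each non-empty $D\subseteq N$, let $V(D)\subseteq\mathbb R^N$ be non-empty, closed and downward closed. Suppose that membership in $V(D)$ depends only on the coordinates in $D$, and that these are bounded above on $V(D)$. If $\bigcap_{D\in\mathcal B}V(D)\subseteq V(N)$ for every balanced $\mathcal B$, then some $z\in V(N)$ lies in the interior of no $V(D)$.*

A *balanced claim* consists of a vector $z\in\mathbb R^N$, a balanced family $\mathcal B$ of at most $n$ proper coalitions, and deviations $x^D\in\mathcal C_{k_D}$. We require that $U_i(x^D\oplus y)\ge z_i$ for all $i\in D\in\mathcal B$ and every revenge $y$. An agreement $c$ *meets* the claim if $U_i(c)\ge z_i$ for all $i\in N$.

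**Lemma 1.** *Fix a coverage rule, a reserve and continuous utilities. If every balanced claim is met by some agreement, then the exact α-core is non-empty.*

*Proof.* Let $V(D)$ consist of the vectors $z$ for which $D$ has a deviation $x$ with $z_i\le\min_yU_i(x\oplus y)$ for all $i\in D$. By continuity and compactness, these sets have the form required by Scarf's theorem.

A balanced family containing $N$ satisfies the inclusion trivially. Any other contains a balanced subfamily with at most $n$ members, namely the support of a vertex of its polytope of balancing weights. The hypothesis gives the inclusion for that subfamily.

Take $z$ from Scarf's theorem, and an agreement $c$ with $U_i(c)\ge z_i$ for all $i$. A $0$-successful deviation of $D$ from $c$ would put $z$ in the interior of $V(D)$. ∎

## 4 The Completion Lemma

Call $c\in[0,1]^T$ a *completion* of $x^D$ if $c\ge x^D$, and put
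$$\operatorname{cost}_D(c)=k_D+|c-x^D|\ \ge\ |c|.$$
Under the additive rule, the revenge can produce every completion of cost at most $K+s$. A balanced claim therefore satisfies
$$U_i(c)\ge z_i\quad\text{whenever } i\in D\in\mathcal B,\ \ c\ge x^D,\ \ \operatorname{cost}_D(c)\le K+s.\tag{1}$$

The classical way to meet a claim is to average the deviations, which requires quasi-concavity in the coverage. We instead produce one *distribution* of coverage for each target. Every defender can obtain these same distributions by completing deviations of coalitions to which it belongs.

**Lemma 2 (Completion Lemma).** *Let $\mathcal B$ be a balanced family of at most $n$ coalitions, and let $x^D\in\mathcal C_{k_D}$ for $D\in\mathcal B$. Let $\tau\ge0$ and $K'=K+2n\tau$. There are finitely supported distributions $(\rho_t)_{t\in T}$ on $[0,1]$ such that every defender $i$ has a random pair $(\mathbf D,C)$ with the following properties.*

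1. *$i\in\mathbf D\in\mathcal B$, and $C$ is a completion of $x^{\mathbf D}$.*
2. *$C_t$ has distribution $\rho_t$ for every $t$.*
3. *For every $D$ of positive probability,*
$$\mathbb E[\operatorname{cost}_D(C)\mid\mathbf D=D]\le K'-\frac{\tau}{\Pr[\mathbf D=D]}.$$

*In particular, the means of the $\rho_t$ sum to at most $K'-\tau$.*

The proof is in Appendix A, and its idea for $\tau=0$ is as follows. Weight the coalitions so that each defender belongs to total weight at least one. At each target, keep the highest coverage values proposed by the coalitions, up to total weight one, and pad with zeros if necessary. This defines $\rho_t$.

The difficulty is that the budget must hold for *each* coalition, while the balancing weights only guarantee it on average. We therefore use the weights that make the resulting distributions cheapest, counting unspent resources. If some coalitions were too expensive to complete, deleting them and rescaling the others would be cheaper still.

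## 5 The Exact Core

We first prove a statement that involves no attacker. It applies whenever players pool budgets on projects with diminishing returns, even if they disagree on which projects are desirable.

**Theorem 1.** *Let each $\phi_t:[0,1]\to\mathbb R$ be continuous, strictly increasing and concave, and put $\phi(c)=(\phi_t(c_t))_t$. Suppose that $U_i(c)=F_i(\phi(c))$, where each $F_i$ is continuous and quasi-concave, but not necessarily monotone. Under the additive rule, the exact α-core is non-empty with no reserve.*

*Proof.* For a random coverage vector $C$, define the deterministic vector $[C]$ by $\phi([C])=\mathbb E\phi(C)$. Jensen's inequality gives $[C]\le\mathbb EC$. If $C\ge x$ always, then $[C]\ge x$. Moreover, $[C]$ depends only on the distributions of the individual coordinates.

Take a balanced claim and apply Lemma 2 with $\tau=0$. By property 2, the vector $c^*=[C]$ is the same for every defender. It is an agreement because $|c^*|\le\mathbb E|C|\le K$.

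Fix a defender $i$ and its pair $(\mathbf D,C)$. For each $D$ of positive probability, let $c^D$ be the result of applying $[\,\cdot\,]$ to the law of $C$ given $\mathbf D=D$. Then $c^D\ge x^D$, and $\operatorname{cost}_D(c^D)\le K$ by property 3. Hence $U_i(c^D)\ge z_i$ by (1). Since
$$\phi(c^*)=\sum_D\Pr[\mathbf D=D]\,\phi(c^D),$$
quasi-concavity gives $U_i(c^*)\ge z_i$. So $c^*$ meets the claim, and Lemma 1 applies. ∎

**Theorem 2.** *Under the additive rule, every MSSG with a doubly convex ABF has a non-empty exact α-core with no reserve. In particular, this holds against the logit attacker for every $\lambda>0$.*

*Proof.* The weight $w_t$ is strictly decreasing and convex, so $\phi_t=-w_t$ is admissible in Theorem 1. It remains to show that $U_i$ is quasi-concave in the variables $v_t=w_t(c_t)$.

The function $1/w_t$ is strictly increasing and convex. Its inverse $\chi_t$ is therefore concave, and $c_t=\chi_t(1/v_t)$. For any real $z$, the inequality $U_i(c)\ge z$ is equivalent to
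$$\sum_t\Big[(p_i^d(t)-z)\,v_t+(r_i^d(t)-p_i^d(t))\,v_t\chi_t(1/v_t)\Big]\ge0.$$
The function $v\chi_t(1/v)$ is a restriction of the perspective of $\chi_t$, so it is concave. Its coefficient is positive. The left side is thus concave, and the upper level sets of $U_i$ are convex in $v$. ∎

**γ-Core.** In the γ-core of Mutzari et al. [2022], the non-deviators take revenge separately, and under the independent rule this core can be empty. Under the additive rule, any joint revenge can be split among them in proportion to their resources. Theorem 2 therefore also gives a non-empty exact γ-core in that sense.

## 6 The Core for Arbitrary ABFs

For a general ABF, coverage may have no effect until it passes a threshold, and the core can then be empty. However, the reserve needed to restore it does not grow with the numbers of targets and resources.

**Definition 3 (Threshold-Separable Utility).** A continuous utility $U_i$ is *threshold-separable* if for every real $z$ there are functions $g_t:[0,1]\to\mathbb R$ such that
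$$U_i(c)\ge z\iff\sum_tg_t(c_t)\ge0.$$

A Luce form gives such utilities, with $g_t(c_t)=w_t(c_t)(U_i^d(c_t,t)-z)$.

Interval uncertainty does too. Suppose a defender knows only that each weight lies between two positive continuous functions of $c_t$, and evaluates a plan by the worst case. Then $g_t(c_t)$ is the minimum of $w\cdot(U_i^d(c_t,t)-z)$ over the allowed weights $w$.

**Theorem 3.** *Under the additive rule, with a reserve $s\ge2n^2+2n+1$, the exact α-core is non-empty whenever all utilities are threshold-separable. With this rule and reserve, it is non-empty for every MSSG and every ABF, even if each defender uses a different ABF.*

The proof is in Appendix B. We round the distributions of Lemma 2 until at most $n+1$ targets remain random, and cover those fully. This may harm a defender. But the slack $\tau=n+1$ lets the revenge takers inflict at least as much harm, so the defender's claim already allows for it.

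**Proposition 1.** *For every $n$ divisible by $3$, there are an MSSG with one resource per defender and an ABF whose exact α-core is empty, under either rule, for every reserve $s<n/12$.*

The example is in Appendix C.1. Appendix C.2 shows that Theorem 3 needs the independence axiom: without it, three defenders may need a reserve larger than $K/15$. We do not know the optimal reserve for ABFs, which lies between order $n$ and order $n^2$.

## 7 Independent Coverage

Under the independent rule, revenge has little effect on targets that the deviators already cover heavily. This can destroy the core.

**Theorem 4.** *Consider the independent rule.*

1. *For every integer $\kappa\ge1$, the game of Table 1, in which $K=63\kappa$, has an empty $10^{-4}$-approximate α-core for every logit parameter $\lambda\ge4$ and every reserve $s\le K/126$.*
2. *Every MSSG with a doubly convex ABF has a non-empty exact α-core with reserve $K$.*

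| Player | $R_0$ ($\kappa$ targets) | $R_1$ ($30\kappa$ targets) | $R_2$ ($30\kappa$ targets) | Resources |
|---|---|---|---|---|
| Defender 1 | $-37.5$ | $1$ | $1/4$ | $2\kappa$ |
| Defender 2 | $-37.5$ | $1/4$ | $1$ | $2\kappa$ |
| Defender 3 | $60$ | $-1$ | $-1$ | $59\kappa$ |

*Table 1: The defenders' penalties. Each reward exceeds the penalty by $10^{-4}$. The attacker has reward $1$ and penalty $0$ everywhere.*

The proof is in Appendix C.3. Against logit attackers, the worst-case reserve is thus zero under the additive rule and $\Theta(K)$ under the independent rule.

The game of Table 1 is saturated, since the defenders can cover every target. It does not contradict the approximate core theorem of Mutzari et al. [2022]. It shows that the non-saturation hypothesis of that theorem cannot be removed.

# Appendix

## A Proof of Lemma 2

**Choosing the Weights.** For $a\in\mathbb R_+^{\mathcal B}$, let $a[x_t>\ell]$ be the sum of $a_D$ over the coalitions with $x_t^D>\ell$. For $r\ge0$, define
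$$\Psi(a,r)=\sum_Da_D\,(k_D-|x^D|)+\sum_t\int_0^1\min\{r,\ a[x_t>\ell]\}\,d\ell.$$
This function is non-negative, continuous, concave and positively homogeneous in $(a,r)$. It is non-decreasing in $a$. Replacing each minimum by its second argument gives $\Psi(a,r)\le\sum_Da_Dk_D$.

Call $a$ a *cover* if $\sum_{D\ni j}a_D\ge1$ for every defender $j$. Choose a cover $a$ that minimizes
$$\Psi(a,1)+2\tau\,|\operatorname{supp}a|.$$
Truncating entries at $1$ preserves covers and does not increase this lower semicontinuous objective. So a minimizer exists, and we take one with all entries at most $1$.

Put $\psi=\Psi(a,1)$. The balancing weights form a cover with $\sum_D\delta_Dk_D=K$ and at most $n$ positive entries. Hence
$$\psi+2\tau\,|\operatorname{supp}a|\le K'.\tag{2}$$
Define $\rho_t$ by
$$\rho_t((\ell,1])=\min\{1,\ a[x_t>\ell]\},\qquad0\le\ell\le1.$$
It is supported on $0$ and the values $x_t^D$.

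**Removing Coalitions.** For vectors $e$ with $0\le e\le a$ and $|e|\le1$, let
$$H(e)=|e|K'-\psi+\Psi(a-e,\ 1-|e|).$$
The function $H$ is concave, and $H(0)=0$.

For $\mathcal G\subseteq\operatorname{supp}a$, let $a_{\mathcal G}$ agree with $a$ on $\mathcal G$ and vanish elsewhere. We claim that
$$H(e)\ge2\tau|\mathcal G|\qquad\text{for }e=a_{\mathcal G}/\max\{1,|a_{\mathcal G}|\}.\tag{3}$$
If $|e|=1$, this follows from (2) and $\Psi\ge0$.

If $|e|<1$, then $e=a_{\mathcal G}$. In that case $(a-e)/(1-|e|)$ is a cover with $|\mathcal G|$ fewer positive entries than $a$. Minimality and homogeneity give
$$\Psi(a-e,1-|e|)\ge(1-|e|)(\psi+2\tau|\mathcal G|).$$
Thus $H(e)\ge|e|(K'-\psi)+(1-|e|)\,2\tau|\mathcal G|$, and (2) yields (3).

Now fix a defender $i$. Choose an inclusion-minimal family $\mathcal F\subseteq\mathcal B$ of coalitions containing $i$ with $L=|a_{\mathcal F}|\ge1$. Then $\mathcal F\subseteq\operatorname{supp}a$ and $L\le2$. The probability vector $\nu=a_{\mathcal F}/L$ will be the law of $\mathbf D$.

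For $\mathcal G\subseteq\mathcal F$, the restriction $\nu_{\mathcal G}$ equals the vector $e$ in (3) times $\max\{1,|a_{\mathcal G}|\}/L$. This factor lies in $[\frac12,1]$. By concavity,
$$H(\nu_{\mathcal G})\ge\tau|\mathcal G|.\tag{4}$$

**A Completion for Each Order.** Fix any order of $\mathcal F$. In this order, divide $[0,1)$ into consecutive left-closed, right-open intervals $I_D$ of length $\nu_D$. Let $D(r)$ be the coalition whose interval contains $r$.

Let $e_D^r$ be the length of $I_D\cap[r,1)$, with $e_D^r=0$ for $D\notin\mathcal F$. Then $0\le e^r\le a$ and $|e^r|=1-r$. Define
$$M_{t,\ell}(r)=(a-e^r)[x_t>\ell],$$
$$\theta_t(r)=\min\{\ell\in[0,1]:M_{t,\ell}(r)\le r\},\qquad C_t(r)=\max\{x_t^{D(r)},\theta_t(r)\}.$$
As a function of $\ell$, the quantity $M_{t,\ell}(r)$ is non-increasing, right-continuous and zero at $\ell=1$. So $\theta_t(r)$ is well defined, and $\theta_t(r)>\ell$ exactly when $M_{t,\ell}(r)>r$.

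As a function of $r$, it is continuous and piecewise linear, with right derivative $\mathbf 1[x_t^{D(r)}>\ell]$. The right derivative of $\min\{r,M_{t,\ell}(r)\}$ is therefore $1$ if $M_{t,\ell}(r)>r$, and $\mathbf 1[x_t^{D(r)}>\ell]$ otherwise. In both cases,
$$\frac{d^+}{dr}\min\{r,M_{t,\ell}(r)\}=\mathbf 1[C_t(r)>\ell].\tag{5}$$

Draw $r$ uniformly from $[0,1)$. The pair $(D(r),C(r))$ has property 1. Integrating (5) over $[0,1]$ gives $\Pr[C_t>\ell]=\min\{1,a[x_t>\ell]\}$, which is property 2.

Next, integrate (5) from $r$ to $1$, integrate over $\ell$, and sum over $t$. Adding the linear part of $\Psi$ gives
$$\psi-\Psi(a-e^r,r)=\int_r^1\operatorname{cost}_{D(r')}(C(r'))\,dr'.$$
Equivalently,
$$H(e^r)=\int_r^1\big(K'-\operatorname{cost}_{D(r')}(C(r'))\big)\,dr'.\tag{6}$$

For a random pair $(\mathbf D,C)$ with property 1, put
$$\sigma_D=\mathbb E\big[\mathbf 1[\mathbf D=D]\,(K'-\operatorname{cost}_{\mathbf D}(C))\big]-\tau,\qquad D\in\mathcal F.$$
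If $\mathcal G$ is a final segment of the order, then $\nu_{\mathcal G}=e^r$ for some $r$. By (4) and (6), the pair just constructed satisfies
$$\sum_{D\in\mathcal G}\sigma_D\ge0\qquad\text{for every final segment }\mathcal G.\tag{7}$$

**Combining the Orders.** The laws of $(\mathbf D,C)$ with $\mathbf D\sim\nu$ and properties 1 and 2 form a non-empty polytope. The vector $\sigma$ is an affine function on it, and property 3 says that $\sigma\ge0$.

Suppose no law has property 3. Separation from the non-negative orthant gives $\mu\in\mathbb R_+^{\mathcal F}$ with $\mu\cdot\sigma<0$ for every law. Order $\mathcal F$ by non-decreasing $\mu_D$. Then $\mu$ is a non-negative combination of indicator vectors of final segments. By (7), the pair constructed for this order has $\mu\cdot\sigma\ge0$, a contradiction.

Finally, averaging property 3 over $\mathbf D$ and using $|C|\le\operatorname{cost}_{\mathbf D}(C)$ gives $\mathbb E|C|\le K'-\tau$. ∎

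## B Arbitrary ABFs

### B.1 Luce Form

We include the standard argument (cf. [Luce, 1959]). Label the targets $1,\dots,m$, with $m\ge3$. The independence axiom for singletons requires $\omega_t>0$. For pairs, it says that $\log(\omega_t/\omega_{t'})$ is a function $L_{tt'}(u_t,u_{t'})$.

For $t\ne1$, choose $t'\notin\{1,t\}$. Then
$$L_{t1}(u_t,u_1)=L_{tt'}(u_t,0)+L_{t'1}(0,u_1),$$
which has the form $\alpha_t(u_t)-\beta_t(u_1)$.

For distinct $t,t''\ne1$, the difference $L_{t1}-L_{t''1}=L_{tt''}$ does not depend on $u_1$. So the functions $\beta_t$ differ by constants. Absorbing these into the $\alpha_t$, we may assume $\beta_t=\beta$ for all $t\ne1$. Take $f_1=e^\beta$ and $f_t=e^{\alpha_t}$ for $t\ne1$.

### B.2 Proof of Theorem 3

By Lemma 1, it suffices to meet a given balanced claim. If $m\le2$, full coverage is an agreement, and it meets the claim by (1). If $m\ge3$, every ABF gives threshold-separable utilities by B.1. So we may assume that
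$$U_i(c)\ge z_i\iff G_i(c):=\sum_tg_{it}(c_t)\ge0.$$
Apply Lemma 2 with $\tau=n+1$. Then $K'+1\le K+s$.

**Step 1: Random Revenge.** Let $i\in D\in\mathcal B$, and let $C'$ be a finitely supported random completion of $x^D$ with expected cost at most $K'$. We show that $\mathbb EG_i(C')\ge0$.

The hypotheses and the conclusion depend only on the distributions of the individual coordinates. Among the joint laws with these marginals, choose one minimizing $\mathbb E|C'|^2$.

Suppose two points $c,c'$ of its support have $|c|-|c'|>1$. Pick $t$ with $d=c_t-c'_t\in(0,1]$, and exchange coordinate $t$ between equal small masses at $c$ and $c'$. The marginals are unchanged. The objective changes by a positive multiple of $2d\,(d-|c|+|c'|)<0$, a contradiction.

Hence $|C'|\le\mathbb E|C'|+1$ always, and every realization has cost at most $K+s$. By (1), every realization has $G_i\ge0$.

**Step 2: A Margin for Each Defender.** Fix $i$ and its pair $(\mathbf D,C)$. Put $\Delta_t=g_{it}(C_t)-g_{it}(1)$. Let $\mu_i$ be the least $\mu\ge0$ with $\sum_t\Pr[\Delta_t>\mu]\le\tau$.

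Form a random set $J$ consisting of the targets with $\Delta_t>\mu_i$. If $\mu_i>0$, then minimality gives $\sum_t\Pr[\Delta_t\ge\mu_i]\ge\tau$. In that case, also include each target with $\Delta_t=\mu_i$, with a probability chosen so that $\mathbb E|J|=\tau$. In both cases,
$$\mathbb E|J|\le\tau\qquad\text{and}\qquad\mu_i\,\mathbb E|J|=\mu_i\tau.$$

Obtain $C'$ from $C$ by fully covering $J$. Given $\mathbf D=D$, this adds at most $\tau/\Pr[\mathbf D=D]$ to the expected cost. By property 3, Step 1 applies to each conditional law, so $\mathbb EG_i(C')\ge0$.

Define
$$h_{it}(c_t)=\min\{g_{it}(c_t),\ g_{it}(1)+\mu_i\}.$$
Then $G_i(C')=\sum_th_{it}(C_t)-\mu_i|J|$. Taking expectations gives
$$\sum_t\mathbb E_{\rho_t}h_{it}\ge(n+1)\mu_i.\tag{8}$$

**Step 3: Rounding.** Consider tuples $(\rho'_t)$ of distributions with $\operatorname{supp}\rho'_t\subseteq\operatorname{supp}\rho_t$. Require that they agree with $(\rho_t)$ on the sum of the means and on the $n$ left sides of (8).

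These tuples form a non-empty polytope, defined by non-negativity and $m+n+1$ equations. A vertex has at most $m+n+1$ positive entries, and at least one for each target. So all but at most $n+1$ of its distributions are point masses.

Let $c_t$ be the location of the point mass where there is one, and let $c_t=1$ elsewhere. Then $|c|\le(K'-\tau)+(n+1)=K'$, so $c$ is an agreement. Pointwise, $g_{it}\ge h_{it}$ and $g_{it}(1)\ge h_{it}-\mu_i$. By (8), every defender has
$$G_i(c)\ge\sum_t\mathbb E_{\rho'_t}h_{it}-(n+1)\mu_i\ge0.$$
Thus $c$ meets the claim. ∎

## C Examples

### C.1 Proof of Proposition 1

Split the defenders into $n/3$ groups, and index each group by $j\in\{1,2,3\}$ modulo $3$. Each group has its own disjoint sets $T_1,T_2,T_3$ of three targets each. A target $t\in T_j$ has value $v_{it}=3$ for defender $j$ of that group, value $4$ for defender $j+1$, and value $0$ for everyone else.

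Let $b:\mathbb R\to[0,1]$ be smooth and non-decreasing, equal to $0$ up to $0.65$ and equal to $1$ from $2/3$ onward. First consider the utilities
$$\bar U_i(c)=\sum_tv_{it}\,b(c_t).$$
They are monotone, so revenge cannot lower them.

Suppose $|c|<n+n/12$. Then some group's targets receive total coverage below $3.25$, so at most four of them have $b(c_t)>0$. Choose integers $n_j\le3$ with sum $4$ such that $T_j$ has at most $n_j$ of these targets. Then $\bar U_j(c)\le3n_j+4n_{j-1}$. Up to rotation there are four cases.

| $(n_1,n_2,n_3)$ | Bound on $\bar U_3$ | Bound on $\bar U_1$ |
|---|---|---|
| $(2,1,1)$ | 7 | 10 |
| $(2,2,0)$ | 8 | 6 |
| $(3,1,0)$ | 4 | 9 |
| $(1,3,0)$ | 12 | 3 |

In the first three cases, defenders 3 and 1 put $2/3$ on each target of $T_3$ and secure $9$ and $12$. In the last, defender 1 alone covers one target of $T_3$ and secures $4$. Every deviator gains at least $1$.

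To realize these utilities, add a target $t_0$ of value $0$ to everyone. At every target set $r^a=1$, $p^a=0$, $p_i^d(t)=-v_{it}$ and $r_i^d(t)=-v_{it}+\varepsilon^2$. Use the ABF with Luce form
$$f_{t_0}(u)=1/\varepsilon+u,\qquad f_t(u)=1-b(1-u)+\varepsilon(1+u)\quad(t\ne t_0).$$
As $\varepsilon\to0$, the function $U_i/\varepsilon$ converges uniformly to $\bar U_i-\sum_tv_{it}$. For small $\varepsilon$, all the deviations above therefore remain successful. ∎

### C.2 An Attacker without the Independence Axiom

Take three defenders with $3\kappa$ resources each, and three regions. Each region has $10\kappa$ ordinary targets with $(r^a,p^a)=(1,0)$ and one decoy with $(r^a,p^a)=(0.51,0.49)$. The decoy of region $j$ has penalty $9$ for defender $j$ and $12$ for defender $j+1$, modulo $3$. All other penalties are $0$, and rewards exceed penalties by $0.1$.

The attacker picks a region uniformly and applies the logit rule inside it. This satisfies the first two axioms. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform in the coverage.

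Let $s\le K/15$, so that $K+s\le9.6\kappa$. In any agreement, two regions receive at most $4.8\kappa$ each. After rotation, these are regions 2 and 3. Each contains an ordinary target with attacker utility at least $0.52$, so its decoy is attacked with probability $o(1)$. Hence $U_1\le3.1+o(1)$ and $U_3\le0.1+o(1)$.

Defenders 1 and 3 can put $0.6$ on every ordinary target of region 3. Its decoy is then attacked with probability $1/3-o(1)$, under either rule and any revenge. They secure $4-o(1)$ and $3-o(1)$, respectively. So the exact α-core is empty for large $\lambda$.

### C.3 Proof of Theorem 4

**Part 1.** Here $s\le\kappa/2$. Let $p_j$ be the probability of an attack in $R_j$. Put $P_j=p_j-30p_0$ for $j=1,2$, and $P=P_1+P_2\le1$. The expected penalties are
$$\bar U_1=P_1+\tfrac14P_2,\qquad\bar U_2=P_2+\tfrac14P_1,\qquad\bar U_3=-P,$$
and $\bar U_i\le U_i\le\bar U_i+10^{-4}$. It suffices to find, for each agreement, a deviation that raises every deviator's $\bar U_i$ by at least $1/2000$ against every revenge.

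Let $A_j\ge0$ be the average of $e^{\lambda(1-c_t)}-1$ over $R_j$. Whenever $R_0$ is fully covered,
$$P_j=\frac{A_j}{61/30+A_1+A_2},\qquad j=1,2.\tag{9}$$
We use three deviations.

*(a) Defender 1 or defender 2 alone covers $R_0$.* By (9), the deviator secures $\bar U_i\ge0$.

*(b) Defenders 1 and 2 cover $R_0$ and nothing else.* The revenge has at most $59.5\kappa$ resources, so $\sum_{t\in R_1\cup R_2}(1-c_t)\ge\kappa/2$. Since $e^u-1\ge u$, we get $A_1+A_2\ge\lambda/60\ge1/15$. Thus $P\ge2/63$, and both deviators secure at least $P/4\ge1/126$.

*(c) Defenders 1 and 3 fully cover $R_0\cup R_2$ and put $1-u/\lambda$ on each target of $R_1$, where $0\le u\le4$.* Their $61\kappa$ resources suffice. The revenge $y$ has at most $2.5\kappa$ resources, so its average on $R_1$ is at most $1/12$. On $R_1$, the independent rule gives $\lambda(1-c_t)=u(1-y_t)$. By Jensen's inequality,
$$e^{11u/12}-1\le A_1\le e^u-1,\qquad A_2=0.$$
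Let $\pi(u)=(e^u-1)/(e^u+31/30)$. By (9), $\pi(11u/12)\le P_1\le\pi(u)$ and $P_2=0$. We have
$$\tfrac{60}{61}\tanh(u/2)\le\pi(u)\le\tanh(u/2).$$
Concavity of $\tanh$ on $\mathbb R_+$ therefore gives $\pi(11u/12)\ge\frac{55}{61}\pi(u)\ge0.9\,\pi(u)$.

Since $\pi(0)=0$ and $\pi(4)>7/8$, for every $Q\in[0,7/8]$ the pair can secure $\bar U_1\ge0.9Q$ and $\bar U_3\ge-Q$.

Now take any agreement, and let $P_1,P_2,P$ refer to it. By the symmetry between defenders 1 and 2, assume $P_1\le P_2$. Then $\bar U_1\le\frac58P$.

If $P\ge1/250$, use (c) with $Q=\frac78P$. Both deviators gain at least $P/8\ge1/2000$.

If $P<1/250$, then $\bar U_1+\bar U_2=\frac54P<1/200$. When one of these two values is at most $-1/2000$, that defender uses (a). Otherwise both are below $11/2000$, and (b) raises each by more than $1/126-11/2000>1/2000$.

**Part 2.** Take a balanced claim under the independent rule with reserve $K$. Let $c$ be a completion of $x^D$ with $\operatorname{cost}_D(c)\le K$. Set $y_t=(c_t-x_t^D)/(1-x_t^D)$, or $y_t=0$ if $x_t^D=1$. Then $x^D\oplus y=c$ and $|y|\le|c|\le K$, so $y$ is an available revenge.

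The claim therefore satisfies (1) with $s=0$. This is all that the proofs of Theorems 1 and 2 use, so some vector in $\mathcal C_K$ meets it. Lemma 1 completes the proof. ∎
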